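\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmd}{\lambda}

\title{Random sample sizes and Blackwell comparisons of order statistics in the proportional hazards model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\ldots,X_n$ be independent lifetimes with survival functions $\bar F^{\lmd_1},\ldots,\bar F^{\lmd_n}$, where $F$ is continuous, and let $Y_1,Y_2,\ldots$ be i.i.d.\ with survival function $\bar F^{\bar\lmd}$, where $\bar\lmd$ is the mean of the $\lmd$'s. For each $j$ we construct a random integer $K\ge0$, independent of the $Y$'s, such that $X_{j:n}$ has exactly the distribution of $Y_{j+K:n+K}$. In the exponential case it follows that, for $j\ge2$, the pair $(X_{1:n},X_{j:n})$ is distributed as $(Y_{1:n},Y_{j:n}+Z)$ with $Z\ge 0$ independent of the $Y$'s. This strengthens the dependence comparison of \emph{Kochar} (2022), and shows that $X_{j:n}$ is less informative about $X_{1:n}$ than $Y_{j:n}$ is about $Y_{1:n}$ in the sense of Blackwell. The improvement stops at the minimum: for every $2\le i<j\le n$ we give parameters for which the Blackwell comparison of the $i$th and $j$th order statistics fails. For $(X_{1:n},X_{j:n})$ we also obtain sharp upper bounds on mutual information and maximal correlation, and a lower bound on Kendall's $\tau$.
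\end{abstract}

\section{Introduction}

The order statistics of a sample are dependent even when the observations are independent. For i.i.d.\ continuous observations this dependence is well understood, because the copula of two order statistics does not involve the parent distribution. \emph{Av\'erous, Genest and Kochar} (2005) compared these copulas, \emph{Sz\'ekely and M\'ori} (1985) found their maximal correlations, and \emph{Dytso, Cardone and Rush} (2020) studied their mutual information. Less is known when the observations have different distributions.

Let $X_1,\ldots,X_n$ be independent exponential variables with hazard rates $\lmd_1,\ldots,\lmd_n>0$, and let $Y_1,Y_2,\ldots$ be i.i.d.\ exponential with rate $\bar\lmd=\sum_k\lmd_k/n$. Following work of \emph{Dolati, Genest and Kochar} (2008), \emph{Genest, Kochar and Xu} (2009) proved the case $j=n$ of
\begin{equation}\label{kochar}
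(X_{j:n}\mid X_{1:n})\prec_{\rm SI}(Y_{j:n}\mid Y_{1:n}),\qquad 2\le j\le n,
\end{equation}
where $\prec_{\rm SI}$ is the more stochastically increasing order. \emph{Yu} (2021) compared the order statistics and general spacings of heterogeneous and homogeneous exponential samples in the star, dispersive and hazard rate orders. \emph{Kochar} (2022) used Yu's star ordering to prove \eqref{kochar} for every $j$, and carried the result over to the proportional hazard rates (PHR) model.

We ask how far \eqref{kochar} can be strengthened. Can the heterogeneous pair actually be produced from the homogeneous one by randomizing its second coordinate? This is the comparison of experiments of \emph{Blackwell} (1953). For exponential lifetimes with an unknown location it was studied by \emph{Shaked and Su\'arez-Llorens} (2003), who introduced the convolution order for the purpose and applied it to systems of i.i.d.\ components.

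The answer comes from the exact representation
\begin{equation}\label{rep}
X_{j:n}\eqd Y_{j+K:n+K},
\end{equation}
in which $K\ge0$ is a random integer, independent of the $Y$'s, whose law depends on $j$ and the $\lmd$'s. In reliability terms, a $k$-out-of-$n$ system of unequal exponential components has the same life distribution as a $k$-out-of-$N$ system of average components, for a random $N\ge n$. If the common rate of the $Y$'s were $\max_k\lmd_k$, the case $j=n$ would be immediate, since $1-(1-u)^\alpha$ is a probability generating function for $0<\alpha\le1$ (\emph{Sibuya}, 1979). At the rate $\bar\lmd$ some of the factors have coefficients of both signs, and the negative terms have to be cancelled. For $j=n$ no common rate below $\bar\lmd$ is possible.

From \eqref{rep} and a family of counterexamples we obtain a complete classification. For $1\le i<j\le n$, the Blackwell comparison
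\[
(X_{j:n}\mid X_{i:n})\prec_{\rm B}(Y_{j:n}\mid Y_{i:n})
\]
holds for all $\lmd_1,\ldots,\lmd_n>0$ \emph{if and only if} $i=1$. So it is available for precisely the pairs in \eqref{kochar}.

Section 2 collects definitions and notation. The results are proved in Section 3.

\section{Preliminaries}

For $r=1,2$, let $(S_r,T_r)$ be a random pair with continuous margins. Let $H_{r,p}$ be the conditional distribution function of $T_r$ given that $S_r$ equals its $p$th quantile.

\begin{defn}
We write $(T_1\mid S_1)\prec_{\rm SI}(T_2\mid S_2)$ if
$H_{2,q}\circ H_{2,p}^{-1}\le H_{1,q}\circ H_{1,p}^{-1}$ on $(0,1)$ whenever $0<p\le q<1$.
\end{defn}

\begin{defn}\label{defB}
We write $(T_1\mid S_1)\prec_{\rm B}(T_2\mid S_2)$ if there is a Markov kernel $Q$ such that, for every Borel set $B$,
\[
\int_B dH_{1,p}=\int Q(y,B)\,dH_{2,p}(y)\qquad\text{for almost all }p\in(0,1).
\]
\end{defn}

The second definition says that $T_1$ can be simulated from $T_2$ without knowledge of $p$. Both relations depend only on the copulas of the two pairs.

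We use two standard facts about exponential samples. First, if $Y_1,Y_2,\ldots$ and $E_1,E_2,\ldots$ are i.i.d.\ with rate $1$, then R\'enyi's representation gives
\begin{equation}\label{renyi}
Y_{j:n}\eqd\sum_{m=n-j+1}^{n}E_m/m .
\end{equation}
Second, for independent exponentials with arbitrary rates, $X_{1:n}$ is exponential with rate $\sum_k\lmd_k$ and is independent of $X_{j:n}-X_{1:n}$ (\emph{Kochar and Korwar}, 1996).

Our proofs concern signs of Taylor coefficients in the variable $u=1-e^{-t}$. Put
\[
x=1-u,\qquad t=-\log x=\sum_{N\ge1}\frac{u^N}{N},\qquad h=\frac tu-1=\sum_{N\ge1}\frac{u^N}{N+1}.
\]
A prime denotes $d/du$, and $d^+=\max(d,0)$.

\begin{defn}
$\A$ is the set of power series in $u$ with nonnegative coefficients. For real $c$, $\A_c=\{e^{ch}f: f\in\A\}$.
\end{defn}

Each $\A_c$ is a convex cone, $\A_b\A_c\subset\A_{b+c}$, and $\A_c\subset\A_b$ when $c\ge b$. A factor with a positive index can therefore compensate for one with a negative index. Since $t-h\in\A$, we have $x^{-c}\in\A_c$ for $c\ge0$. The coefficients of $h'$ increase, so $xh'\in\A$, and hence
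\begin{equation}\label{hprime}
h'\in\A_1 .
\end{equation}

For $d>-1$ define
\begin{equation}\label{psi}
\Psi_d=\frac{x^{-d}-x}{(1+d)u}=1+\sum_{N\ge1}\frac{d\prod_{m=2}^{N}(d+m)}{(N+1)!}\,u^N,
\end{equation}
together with
\[
\Theta_d=e^{-dh}\Psi_d,\qquad R_d=\Psi_d'-dh'\Psi_d=e^{dh}\Theta_d',\qquad V_d=hR_d+h'(\Psi_d-1).
\]
Direct differentiation gives $(uh)'=u/x$ and
\begin{equation}\label{id0}
(u\Psi_d)'=1+du\Psi_d/x ,
\end{equation}
from which
\begin{equation}\label{id1}
uR_d=1-\Psi_d+dh\Psi_d .
\end{equation}
Equivalently, $(u\Theta_d)'=e^{-dh}+dh\Theta_d$. Differentiating once more,
\begin{equation}\label{id2}
(u\Theta_d)''=d\{h\Theta_d'+h'(\Theta_d-e^{-dh})\}=e^{-dh}\,dV_d .
\end{equation}

\section{Main results}

When $\bar\lmd=1$, a component with rate $1+d$ enters the density of $X_{j:n}$ through $\Psi_d$. We need three lemmas, which treat one component, two components and the whole sample.

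\begin{lemma}\label{one}
For every $d>-1$ we have $\Psi_d\in\A_d$, \ $R_d\in\A_{d^+}$ and $dV_d\in\A_{d^+}$.
\end{lemma}

\begin{proof}
\emph{Case $-1<d\le0$.} Let $\psi_N$ be the coefficients of $\Psi_d$. By \eqref{id0}, $(N+1)\psi_N=d\sum_{m<N}\psi_m$ for $N\ge1$. By \eqref{id1}, the coefficient of $u^N$ in $uR_d$ is therefore
\[
\sum_{m=1}^{N-1}d\psi_m\Big(\frac1{N-m+1}-\frac1{N+1}\Big).
\]
This is nonnegative, because $d\psi_m\ge0$ for $m\ge1$ by \eqref{psi}. Thus $R_d\in\A$. Then $\Theta_d'=e^{-dh}R_d\in\A$ and $\Theta_d(0)=1$, so $\Psi_d\in\A_d$. Finally, \eqref{id2} gives $dV_d=2R_d+uR_d'-duh'R_d\in\A$.

For $d>0$ all three assertions follow from $\Theta_d\in\A$, by the definitions and \eqref{id2}. We prove this in two ranges.

\emph{Case $0<d\le1$.} By \eqref{hprime}, $(1-e^{-dh})'=dh'e^{-dh}\in\A$, so $1-e^{-dh}\in\A$. Let $\theta_N$ be the coefficients of $\Theta_d$, and write \eqref{id2} as
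\[
(u\Theta_d)''=d\{h\Theta_d'+h'(\Theta_d-1)+h'(1-e^{-dh})\}.
\]
The coefficient of $u^{N-1}$ on the left is $N(N+1)\theta_N$. On the right it is a nonnegative constant plus a nonnegative combination of $\theta_1,\ldots,\theta_{N-1}$. By induction every $\theta_N\ge0$.

\emph{Case $d\ge1$.} Put $y=u/(2-u)$, which belongs to $\A$, and
\[
\gamma=\sum_{N\ge1}\gamma_Ny^{2N},\qquad \gamma_N=\frac1{2N(2N+1)},\qquad W_d(y)=(1+y)^de^{d\gamma}.
\]
Here $x=(1-y)/(1+y)$ and $h=(1+y)y^{-1}\operatorname{artanh}y-1$. It follows that $e^{-h}=(1-y)e^{\gamma}$ and
\[
(1+d)\Theta_d=\frac{(1+y)W_d(y)-(1-y)W_d(-y)}{2y}.
\]
The right side is the odd part of $(1+y)W_d(y)$ divided by $y$. So it suffices to show that $W_d$ has nonnegative coefficients in $y$. As $W_{d+1}=W_dW_1$, we may assume $1\le d\le2$.

Write $\ll$ for coefficientwise inequality in $y$. The even part of $(1+y)^d$ has nonnegative coefficients. Its odd part is $dy\,(1-\sum_{N\ge1}\alpha_Ny^{2N})$, where
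\[
\alpha_N=\frac{(d-1)(2-d)\prod_{m=3}^{2N}(m-d)}{(2N+1)!}\le\frac{(2N-1)!}{4\,(2N+1)!}=\frac{\gamma_N}4 .
\]
Since $d\ge1$, it remains to prove $(1-\gamma/4)e^\gamma\gg0$.

If $m\ge N/2$, then $\gamma_m\le1/\{N(N+1)\}\le4\gamma_N$. Also $\sum_m\gamma_m=1-\log2$. Hence $\gamma^2\ll8(1-\log2)\gamma\ll3\gamma$, and
\[
-\log(1-\gamma/4)=\sum_{r\ge1}\frac{\gamma^r}{r4^r}\ll\gamma\sum_{r\ge1}\frac{3^{r-1}}{4^r}=\gamma .
\]
Therefore $(1-\gamma/4)e^\gamma=\exp\{\gamma+\log(1-\gamma/4)\}\gg0$.
\end{proof}

\begin{lemma}\label{two}
Let $d>0$ and $0\le b\le b^*\le\eps<1$. Put $\Phi=\Psi_{-\eps}$ and $\beta=1-bh\Phi$. Then
\begin{enumerate}
\item[(a)] $\beta'+b^*h'\beta\in\A$;
\item[(b)] $(1+d)\Psi_d-(1-\eps)\Phi\in\A_d$;
\item[(c)] $h'(\Psi_d\beta-\Phi)\in\A_{1-\eps}$;
\item[(d)] $hR_d\Phi+h'(\Psi_d\beta-\Phi)\in\A_{d-\eps}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use Lemma \ref{one} and \eqref{hprime} throughout. By \eqref{id1},
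\[
\beta-\Phi=uR_{-\eps}+(\eps-b)h\Phi\in\A_{-\eps},
\]
and so also $\beta\in\A_{-\eps}$. Substituting $\Phi'=R_{-\eps}-\eps h'\Phi$, we find
\[
\beta'+b^*h'\beta=-bV_{-\eps}+b(\eps-b)hh'\Phi+(b^*-b)h'\beta .
\]
The first term is in $\A$ and the other two are in $\A_{1-\eps}\subset\A$. This proves (a).

The expression in (b) equals
\[
(x^{-d}-x^{\eps})/u=(d+\eps)\,\Psi_{d+\eps-1}\,x^{-(1-\eps)}\in\A_{d+\eps-1}\A_{1-\eps}\subset\A_d .
\]
Next,
\[
\Psi_d\beta-\Phi=\Phi(\Psi_d-1)+\Psi_d(\beta-\Phi)\in\A_{-\eps},
\]
because $\Psi_d-1\in\A$. This gives (c). By the same identity, the expression in (d) equals $\Phi V_d+h'\Psi_d(\beta-\Phi)$, and both terms lie in $\A_{d-\eps}$.
\end{proof}

In the next lemma $z$ and $w$ are indeterminates, and \emph{all calculations are modulo $w^2$}. The variable $z$ will count the components that failed before time $t$, and $w$ will mark the one that fails at $t$. A polynomial in $z,w$ is said to lie in $\A_c$ if each of its coefficients does. We shall apply the lemma with all $b_k=0$, but the induction needs the general statement.

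\begin{lemma}\label{many}
Let $I$ be a finite set. For $k\in I$ let $\lmd_k=1+d_k>0$ and $0\le b_k\le(-d_k)^+$. Abbreviate $\Psi_{d_k}$ and $R_{d_k}$ to $\Psi_k$ and $R_k$, and put
\[
\beta_k=1-b_kh\Psi_k,\qquad L_k=1+z\lmd_k\Psi_k+w\lmd_k\beta_k .
\]
Then
\[
G=\prod_{k\in I}L_k\in\A_{-c},\qquad\text{where }\ c=\max\Big(\sum_{k\in I}b_k,\ -\sum_{k\in I}d_k\Big).
\]
\end{lemma}

\begin{proof}
We use induction on $|I|$, the empty case being trivial. At $u=0$ the coefficients of $G$ are nonnegative. It is thus enough to show that $(e^{ch}G)'\in\A$, that is, $G'+ch'G\in\A_{-c}$.

Let $G_k$ be the product with $L_k$ omitted, and $G_{kl}$ the product with $L_k$ and $L_l$ omitted. The induction hypothesis gives
\begin{equation}\label{ih}
G_k\in\A_{-c-d_k^+},\qquad G_{kl}\in\A_{-c-(d_k+d_l)^+}.
\end{equation}

From now on $k$ runs over the indices with $d_k>0$, and $l$ over those with $\eps_l=-d_l\ge0$. Note that $\beta_k=1$. Since $\sum_lb_l\le c\le\sum_l\eps_l$, we can choose $b_l^*\in[b_l,\eps_l]$ with $\sum_lb_l^*=c$. Since $\sum_l(\eps_l-b_l^*)\le\sum_kd_k$, there are numbers $p_{kl}\ge0$ and $a_k\ge0$ with
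\[
\eps_l=b_l^*+\sum_kp_{kl},\qquad d_k=a_k+\sum_lp_{kl}.
\]
Differentiate $G$ using $\Psi_d'=R_d+dh'\Psi_d$, and insert these expressions for $c$, $\eps_l$ and $d_k$. Because
\[
\lmd_k\Psi_kG_k-\lmd_l\Psi_lG_l=\{\lmd_k\Psi_k-\lmd_l\Psi_l+w\lmd_k\lmd_l(\Psi_k\beta_l-\Psi_l)\}G_{kl},
\]
the result is
\begin{align*}
G'+ch'G={}&\sum_l\{z\lmd_lR_l+b_l^*h'+w\lmd_l(\beta_l'+b_l^*h'\beta_l)\}G_l
+z\sum_ka_k\lmd_kh'\Psi_kG_k\\
&+z\sum_{k,l}p_{kl}h'(\lmd_k\Psi_k-\lmd_l\Psi_l)G_{kl}+z\sum_k\lmd_kD_k,
\end{align*}
where
\[
D_k=R_kG_k+w\sum_lp_{kl}\lmd_lh'(\Psi_k\beta_l-\Psi_l)G_{kl}.
\]
The first three sums lie in $\A_{-c}$ by \eqref{ih}, Lemma \ref{one} and Lemma \ref{two}(a),(b). It remains to show that $D_k\in\A_{-c}$.

Suppose $d_k\le1$. Then $R_k\in\A_{d_k}$ and $1-\eps_l\ge(d_k+d_l)^+$. By \eqref{ih} and Lemma \ref{two}(c), each term of $D_k$ lies in $\A_{-c}$.

Suppose $d_k>1$. Let $\widetilde G_k$ be $G_k$ with every $b_l$ replaced by $b_l+p_{kl}$. We have $b_l+p_{kl}\le\eps_l$ and $\sum_l(b_l+p_{kl})\le c+d_k$, so the induction hypothesis gives $\widetilde G_k\in\A_{-c-d_k}$. Modulo $w^2$,
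\[
G_k=\widetilde G_k+w\sum_lp_{kl}\lmd_lh\Psi_lG_{kl}.
\]
Consequently
\[
D_k=R_k\widetilde G_k+w\sum_lp_{kl}\lmd_l\{hR_k\Psi_l+h'(\Psi_k\beta_l-\Psi_l)\}G_{kl}.
\]
The first term lies in $\A_{-c}$ by Lemma \ref{one}. So do the others, by Lemma \ref{two}(d) and \eqref{ih}, since now $d_k+d_l>0$.
\end{proof}

We can now construct the random sample size. Let $e_j$ be the $j$th elementary symmetric polynomial, and put
\[
\pi_j=\frac{e_j(\lmd_1,\ldots,\lmd_n)}{\binom nj\bar\lmd^{\,j}} .
\]

\begin{theorem}\label{size}
Let $X_1,\ldots,X_n$ be independent exponential variables with rates $\lmd_1,\ldots,\lmd_n>0$, and let $Y_1,Y_2,\ldots$ be i.i.d.\ exponential with rate $\bar\lmd$. For each $1\le j\le n$ there is a random integer $K\ge0$, independent of the $Y$'s, such that
\[
X_{j:n}\eqd Y_{j+K:n+K}\qquad\text{and}\qquad P(K=0)=\pi_j .
\]
\end{theorem}

\begin{proof}
Rescale so that $\bar\lmd=1$. Then the numbers $d_k=\lmd_k-1$ sum to zero. With $x=e^{-t}$, the density of $X_{j:n}$ at $t$ is
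\[
x^n\sum_{r=1}^n\lmd_r\sum_{|T|=j-1,\ r\notin T}\ \prod_{k\in T}(x^{-\lmd_k}-1).
\]
Since $x^{-\lmd_k}-1=\lmd_k\Psi_{d_k}u/x$, this equals $u^{j-1}x^{n-j+1}q(u)$, where $q(u)$ is the coefficient of $z^{j-1}w$ in
\[
\prod_{k=1}^n(1+z\lmd_k\Psi_{d_k}+w\lmd_k).
\]
Lemma \ref{many} applies with all $b_k=0$ and $c=0$. Hence $q(u)=\sum_{m\ge0}q_mu^m$ with every $q_m\ge0$. The series converges for $|u|<1$, where $q$ is analytic.

The density of $Y_{j+m:n+m}$ is $u^{j+m-1}x^{n-j+1}/{\rm B}(j+m,n-j+1)$, where ${\rm B}$ is the beta function. So the density of $X_{j:n}$ is a combination of these densities with the nonnegative weights
\[
P(K=m)=q_m\,{\rm B}(j+m,n-j+1).
\]
Integration over $t$ shows that the weights sum to one. Finally $q_0=je_j(\lmd_1,\ldots,\lmd_n)$, which gives $P(K=0)=\pi_j$.
\end{proof}

\begin{remark}
For $j=n$ the common rate cannot be lowered. Suppose that \eqref{rep} holds with $j=n$ when the $Y$'s have rate $\mu$, and rescale so that $\mu=1$. Then
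\[
E\,u^{n+K}=\prod_k\{1-(1-u)^{\lmd_k}\}=\Big(\prod_k\lmd_k\Big)u^n\Big\{1+\frac n2(1-\bar\lmd)u+\cdots\Big\},
\]
which forces $\mu\ge\bar\lmd$. By contrast, the dispersive and hazard rate comparisons of the maxima hold as soon as $\mu$ is at least the geometric mean of the rates (\emph{Khaledi and Kochar}, 2000).
\end{remark}

The dependence comparison is a short consequence.

\begin{theorem}\label{noise}
Under the assumptions of Theorem \ref{size}, for each $2\le j\le n$ there is a random variable $Z\ge0$, independent of the $Y$'s, with $P(Z=0)=\pi_j$ and
\begin{equation}\label{coupling}
(X_{1:n},X_{j:n})\eqd(Y_{1:n},\,Y_{j:n}+Z).
\end{equation}
In particular, $(X_{j:n}\mid X_{1:n})\prec_{\rm B}(Y_{j:n}\mid Y_{1:n})$.
\end{theorem}

\begin{proof}
Assume $\bar\lmd=1$. Take $K$ from Theorem \ref{size} and set $Z=\sum_{m=n+1}^{n+K}E_m/m$, where the $E_m$ are independent standard exponentials, independent of $K$ and the $Y$'s. By \eqref{renyi}, $X_{j:n}\eqd Y_{j:n}+Z$.

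The minima $X_{1:n}$ and $Y_{1:n}$ have the same law, and each is independent of the corresponding spacing. Dividing by their common Laplace transform, we get
\begin{equation}\label{conv}
X_{j:n}-X_{1:n}\eqd(Y_{j:n}-Y_{1:n})+Z .
\end{equation}
The same independence now yields \eqref{coupling}. In Definition \ref{defB} take $Q(y,B)=P(y+Z\in B)$.
\end{proof}

\begin{remark}
Theorem \ref{noise} contains \eqref{kochar}. The spacing $Y_{j:n}-Y_{1:n}$ has a log-concave density, and adding an independent variable to such a variable increases it in the dispersive order (\emph{Shaked and Shanthikumar}, 2007, Section 3.B). So \eqref{conv}, a comparison in the convolution order, implies the dispersive inequality from which \emph{Kochar} (2022) derives \eqref{kochar}.
\end{remark}

The next theorem shows that no other order statistic can take the place of the minimum. A single short-lived component is enough to destroy the comparison.

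\begin{theorem}\label{fail}
Let $2\le i<j\le n$. Let $X_1,\ldots,X_n$ be independent exponential variables with rates $1+a,1,\ldots,1$, and let $Y_1,\ldots,Y_n$ be i.i.d.\ and continuous. For all sufficiently large $a$, the relation
\begin{equation}\label{false}
(X_{j:n}\mid X_{i:n})\prec_{\rm B}(Y_{j:n}\mid Y_{i:n})
\end{equation}
is false. It is also false for all rate vectors sufficiently close to such a vector, and hence for some vectors of distinct rates.
\end{theorem}

\begin{proof}
We may take the $Y$'s uniform on $(0,1)$. Put $r=j-i$. Let $f(t\mid s)$ be the conditional density of $X_{j:n}$ given $X_{i:n}=s$, and define $v=v(s)$ by $P(Y_{i:n}\le v)=P(X_{i:n}\le s)$. If \eqref{false} holds, then for $B=[t,t+\delta]$ and a constant $C>0$,
\[
(1-v)^{n-i}\int_Bf(y\mid s)\,dy=C\int_v^1(y-v)^{r-1}(1-y)^{n-j}Q(y,B)\,dy .
\]
By continuity this holds for every $s\in(0,t)$. The right side is nonincreasing in $v$, and is convex in $v$ if $r\ge2$. Dividing by $\delta$ and letting $\delta\to0$, we obtain a necessary condition:
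\begin{quote}
$(*)$ For each $t$, the quantity $\{1-v(s)\}^{n-i}f(t\mid s)$, $0<s<t$, is a nonincreasing function of $v(s)$, and a convex function of $v(s)$ if $r\ge2$.
\end{quote}

Relative to the order statistics of a standard exponential sample, those of the $X$'s have density $n^{-1}(1+a)\sum_ke^{-at_k}$. Let $m(s,t)$ be the conditional mean of $e^{-aE_1}$ given $s<E_1<t$. Conditioning on one and on two order statistics gives
\[
\frac{f(t\mid s)}{f_0(t-s)}=\frac{(i-1)m(0,s)+e^{-as}+(r-1)m(s,t)+e^{-at}+(n-j)m(t,\infty)}{(i-1)m(0,s)+e^{-as}+(n-i)m(s,\infty)} .
\]
Here $f_0$ is the density of the $r$th smallest of $n-i$ standard exponentials, so $f_0(t)\sim C_0t^{r-1}$ as $t\to0$, with $C_0>0$.

Fix $0<\sigma<\theta$, put $s=\sigma/a$ and $t=\theta/a$, and let $a\to\infty$. Then $m(s,t)\to(e^{-\sigma}-e^{-\theta})/(\theta-\sigma)$, while $m(s,\infty)$ and $m(t,\infty)$ tend to zero. Thus $a^{r-1}f(t\mid s)/C_0$ tends to
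\[
\varphi_\theta(\sigma)=(\theta-\sigma)^{r-1}\left\{1+\frac{(r-1)(e^{-\sigma}-e^{-\theta})/(\theta-\sigma)+e^{-\theta}}{(i-1)(1-e^{-\sigma})/\sigma+e^{-\sigma}}\right\}.
\]
Moreover,
\[
P(X_{i:n}\le\sigma/a)\sim\binom{n-1}{i-1}(\sigma/a)^{i-1}(1-e^{-\sigma}),
\]
which tends to zero because $i\ge2$. Since $P(Y_{i:n}\le v)\sim\binom niv^i$ as $v\to0$, we get $v(\sigma/a)\to0$ and
\[
v(\sigma/a)\sim C_a\,\rho(\sigma),\qquad \rho(\sigma)=\{\sigma^{i-1}(1-e^{-\sigma})\}^{1/i},
\]
where $C_a>0$ does not depend on $\sigma$.

Suppose that $(*)$ holds along a sequence $a\to\infty$. Then, for every $\theta$, $\varphi_\theta(\sigma)$ is nonincreasing on $(0,\theta)$, and is a convex function of $\rho(\sigma)$ if $r\ge2$.

If $r=1$, the denominator in $\varphi_\theta$ is strictly decreasing in $\sigma$, so $\varphi_\theta$ is strictly increasing. This is a contradiction.

If $r\ge2$, put $\sigma=\xi\theta$ with $0<\xi<1$ and let $\theta\to\infty$. Then $\theta^{1-r}\varphi_\theta(\sigma)\to(1-\xi)^{r-1}$ and $\theta^{-(i-1)/i}\rho(\sigma)\to\xi^{(i-1)/i}$. Hence $\rho\mapsto(1-\rho^{i/(i-1)})^{r-1}$ is convex on $(0,1)$. But this function is strictly decreasing and its derivative tends to $0$ as $\rho\to0$, which is again a contradiction.

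So $(*)$ fails for all large $a$. A failure of $(*)$ is a strict inequality involving finitely many values of $f$ and $v$. These values are continuous in the rates, which proves the last assertion.
\end{proof}

A change of time scale carries the three theorems over to the PHR model.

\begin{theorem}\label{phr}
Let $F$ be a continuous distribution function. Let $X_1,\ldots,X_n$ be independent with survival functions $\bar F^{\lmd_1},\ldots,\bar F^{\lmd_n}$, and let $Y_1,Y_2,\ldots$ be i.i.d.\ with survival function $\bar F^{\bar\lmd}$.
\begin{enumerate}
\item[(a)] For $1\le j\le n$, $X_{j:n}\eqd Y_{j+K:n+K}$, with $K$ as in Theorem \ref{size}.
\item[(b)] For $1\le i<j\le n$, the relation $(X_{j:n}\mid X_{i:n})\prec_{\rm B}(Y_{j:n}\mid Y_{i:n})$ holds for all $\lmd_1,\ldots,\lmd_n>0$ if and only if $i=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
The map $t\mapsto F^{-1}(1-e^{-t})$ is strictly increasing, and it turns an exponential variable with rate $\lmd$ into one with survival function $\bar F^\lmd$. It commutes with taking order statistics and preserves copulas. Apply Theorems \ref{size}, \ref{noise} and \ref{fail}.
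\end{proof}

We end with numerical bounds. For a pair $(S,T)$ with copula density $c$ and a convex function $\phi$ on $[0,\infty)$, let $I_\phi(S,T)=\int_0^1\!\int_0^1\phi\{c(p,q)\}\,dp\,dq$. The choice $\phi(c)=c\log c$ gives mutual information. The maximal correlation $\rho^*(S,T)$ is the supremum of ${\rm corr}\{f(S),g(T)\}$ over all $f,g$ for which the variances are finite and positive. \emph{Sz\'ekely and M\'ori} (1985) showed that, for a continuous i.i.d.\ sample and $i<j$,
\[
\rho^*(Y_{i:n},Y_{j:n})^2=\frac{i(n+1-j)}{j(n+1-i)} .
\]

\begin{corollary}
Under the assumptions of Theorem \ref{phr}, for $2\le j\le n$ and every convex $\phi$,
\[
I_\phi(X_{1:n},X_{j:n})\le I_\phi(Y_{1:n},Y_{j:n}),\qquad
\rho^*(X_{1:n},X_{j:n})\le\sqrt{\frac{n+1-j}{jn}},
\]
and Kendall's $\tau$ satisfies
\[
\tau(X_{1:n},X_{j:n})\ge\pi_j^2\,\tau(Y_{1:n},Y_{j:n}).
\]
All three are equalities when $\lmd_1=\cdots=\lmd_n$.
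\end{corollary}

\begin{proof}
It suffices to treat the exponential case. The kernel $Q$ of Theorem \ref{noise}, acting on the second coordinate, maps the joint law of $(Y_{1:n},Y_{j:n})$ to that of $(X_{1:n},X_{j:n})$. It does the same for the products of their margins. The first bound is then the data processing inequality for $\phi$-divergences.

For the second bound, replace $g(Y_{j:n}+Z)$ by its conditional expectation given $Y_{j:n}$. This leaves the covariance with $f(Y_{1:n})$ unchanged and does not increase the variance. Hence $\rho^*(X_{1:n},X_{j:n})\le\rho^*(Y_{1:n},Y_{j:n})$.

For the third, take two independent copies of the right side of \eqref{coupling}, with noise terms $Z_1$ and $Z_2$. Let $M$ be the difference of the two minima, and $\Delta$ the difference of the two spacings $Y_{j:n}-Y_{1:n}$. The variable $M$ is continuous, symmetric and independent of $(\Delta,Z_1,Z_2)$. Therefore
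\begin{align*}
\tau(X_{1:n},X_{j:n})&=E\{{\rm sgn}(M)\,{\rm sgn}(M+\Delta+Z_1-Z_2)\}=P(|M|>|\Delta+Z_1-Z_2|)\\
&\ge P(Z_1=Z_2=0)\,P(|M|>|\Delta|)=\pi_j^2\,\tau(Y_{1:n},Y_{j:n}).\qedhere
\end{align*}
\end{proof}

The last inequality limits how much dependence can be lost in \eqref{kochar}. For the two extremes, $\tau(Y_{1:n},Y_{n:n})=1/(2n-1)$ by \emph{Av\'erous, Genest and Kochar} (2005). Together with the upper bound supplied by \eqref{kochar}, every sample from the continuous PHR model thus satisfies
\[
\frac1{2n-1}\prod_{k=1}^n\Big(\frac{\lmd_k}{\bar\lmd}\Big)^{2}\le\tau(X_{1:n},X_{n:n})\le\frac1{2n-1},
\qquad \rho^*(X_{1:n},X_{n:n})\le\frac1n .
\]

\end{document}
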